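# The limits of differential stability for convex polynomial and entire optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Yen [Appl. Anal. 2015;94:108–128] showed that convexity makes the first-order formulas for the optimal value function exact, with no stability assumption on the solution map. This paper asks how much more can be obtained for unconstrained problems with very regular data. For a convex polynomial objective on a product of locally convex spaces, we prove an exact second-order formula at every parameter where a solution exists. There is no third-order analogue: every $C^{2,\alpha}$ function of $n$ variables with positive definite Hessian is locally the optimal value function of a convex polynomial on $\mathbb R^n\times\ell_2$, of degree bounded in terms of $n$ and $\alpha\in(0,1)$. For entire objectives even the second-order formula is lost: on a cube, every strongly convex function with Lipschitz gradient is the optimal value function of a convex entire function of order zero on $\mathbb R^n\times\ell_2$. In both constructions the solution is unique and depends continuously on the parameter.

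**Keywords:** parametric convex programming; optimal value function; second-order expansion; convex polynomial; entire function; Bregman distance

**AMS Subject Classifications:** 49J53; 49Q12; 90C25; 90C31; 46G25

## 1. Introduction

Minimization over some of the variables preserves convexity, but it may destroy smoothness. Studies of differential stability measure this loss. They express derivatives of the optimal value function through the data of the problem, usually under assumptions that keep the solutions from moving too fast; see Bonnans and Shapiro [1] and Mordukhovich et al. [2].

An and Yen [3] proved that, at the first order, jointly convex problems need no such assumptions. Their formulas hold in Hausdorff locally convex spaces. An and Yao [4], Mordukhovich et al. [5], and An and Gutiérrez [6] later obtained versions under other regularity conditions and for approximate subgradients.

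It is natural to ask whether convexity does the same service at higher orders. In finite dimensions, the work of Kiselman [7] and Sedykh [8] on shadows of convex bodies gives partial answers. We study the question in the infinite-dimensional setting of [3], in the most favourable case: there is no constraint, and the objective is a polynomial or an entire function. We obtain three results.

- For a convex polynomial, the second-order formula is exact whenever a solution exists. No growth condition, compactness or continuity of solutions is needed (Theorem 4.1).
- For polynomials, the theory stops at the second order. Near any point where its Hessian is positive definite, any $C^{2,\alpha}$ function of $n$ variables is the optimal value function of a convex polynomial on $\mathbb R^n\times\ell_2$ of degree at most $d(n,\alpha)$ (Theorem 6.2).
- For entire functions, the theory stops at the first order. On a cube, any strongly convex function with Lipschitz gradient is the optimal value function of a convex entire function on $\mathbb R^n\times\ell_2$ growing no faster than $\exp(C\log^5(2+|z|))$ (Theorem 6.1). The second-order formula can then fail at almost every parameter (Example 6.1).

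Section 2 fixes the notation and gives a reduction to Bregman distances. Section 3 recalls the theorem of An and Yen. The second-order formula is proved in Section 4. Section 5 develops an approximation scheme, from which Section 6 derives the two representation theorems. Section 7 relates the results to earlier work.

## 2. Preliminaries

### 2.1. Optimal value function

Let $X,Y$ be Hausdorff locally convex spaces, $\varphi:X\times Y\to\overline{\mathbb R}$ and $G:X\rightrightarrows Y$. The optimal value function and the solution map are
$$\mu(x)=\inf\{\varphi(x,y)\mid y\in G(x)\},\qquad M(x)=\{y\in G(x)\mid \varphi(x,y)=\mu(x)\}.$$
Except in Theorem 3.1, we take $G(x)\equiv Y$.

### 2.2. Polynomials and entire functions

A *polynomial* is a finite sum $\sum_mP_m$, where $P_m(z)=\check P_m(z,\dots,z)$ and $\check P_m$ is a continuous symmetric $m$-linear form.

All Hilbert spaces below are real and separable, with norm $|\cdot|$. On such a space put $\|P_m\|=\sup_{|z|\le1}|P_m(z)|$. A function $\sum_{m\ge0}P_m$ is *entire* if $\sum_m\|P_m\|r^m<\infty$ for all $r>0$. Its derivatives are then bounded on bounded sets. Continuous affine substitutions preserve both classes.

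### 2.3. Bregman kernels

Let $K\subset\mathbb R^n$ be a closed cube. A *kernel* is a real function on $K\times K$ that vanishes on the diagonal. For a map $Z$ from $K$ to a Hilbert space and a function $g$ of class $C^1$ near $Z(K)$, put
$$D[g,Z](s,x)=g(Z(s))-g(Z(x))-\langle\nabla g(Z(x)),Z(s)-Z(x)\rangle .$$
Thus $D_f:=D[f,\mathrm{id}]$ is the Bregman distance of $f$.

**Lemma 2.1.** *Let $f$ be of class $C^1$ near $K$. Suppose that $D_f=D[\Phi,Z]$, where $\Phi$ is convex and entire on a Hilbert space $\mathcal H$ and $Z:K\to\mathcal H$ is continuous. Then there is a convex function $\varphi$ on $\mathbb R^n\times\ell_2$ such that $\mu=f$ on $K$ and $M$ is single-valued and continuous on $K$. It is the sum of a polynomial of degree at most two and the composition of $\Phi$ with a continuous affine map.*

*Proof.* Fixing $x$ in the identity $D_f=D[\Phi,Z]$, we find a continuous affine function $l$ such that $\Psi(s,z):=\Phi(z)+l(s,z)$ satisfies $\Psi(s,Z(s))=f(s)$ on $K$. Affine terms do not change Bregman kernels. Hence, for every $x\in K$,
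$$\Psi'(x,Z(x))\,(s-x,\,z-Z(x))=\langle\nabla f(x),s-x\rangle$$
for all $(s,z)$ in the graph of $Z$, and therefore on the closed affine hull $\mathcal A$ of that graph. Taking $s=x$ and using convexity, we see that $Z(x)$ minimizes $\Psi(x,\cdot)$ over the fibre of $\mathcal A$ above $x$.

Since $\mathcal A$ projects onto $\mathbb R^n$, we can write $\mathcal A=\{(x,T(x)+y)\mid x\in\mathbb R^n,\ y\in Y\}$ with $T$ affine and $Y\subset\mathcal H$ a closed subspace. Put $\varphi(x,y)=\Psi(x,T(x)+y)$. Then $\mu=f$ on $K$, and $Z-T$ is a continuous selection of $M$.

Let $N\subset Y$ be the closed subspace of directions along which $\varphi$ is invariant. If $y_1,y_2\in M(x)$, then $\varphi(x,\cdot)$ is constant on the segment $[y_1,y_2]$, and by analyticity on the whole line. A continuous convex function that is constant on a line is constant on each parallel line, so $y_1-y_2\in N$. Replacing $Y$ by $Y\cap N^\perp$ therefore gives uniqueness. If this space is finite-dimensional, add a variable $y'\in\ell_2$ and the term $|y'|^2$. □

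## 3. Motivational results

Below, $\partial$, $\partial^\infty$ and $D^*$ denote the subdifferential, the singular subdifferential and the coderivative of convex analysis.

**Theorem 3.1** (See [3, Theorem 4.2]). *Let $\varphi$ be proper and convex, and let $G$ have convex graph. Assume that $\operatorname{dom}\varphi$ meets the interior of $\operatorname{gph}G$, or that $\varphi$ is finite and continuous at some point of $\operatorname{gph}G$. If $\mu(\bar x)$ is finite and $\bar y\in M(\bar x)$, then*
$$\partial\mu(\bar x)=\bigcup_{(x^*,y^*)\in\partial\varphi(\bar x,\bar y)}\{x^*+D^*G(\bar x,\bar y)(y^*)\},$$
*and the same formula holds with $\partial^\infty$ in place of $\partial$.*

Let $G\equiv Y$, let $\varphi$ be smooth, and put $\bar z=(\bar x,\bar y)$. The theorem then says that $\partial\mu(\bar x)=\{\varphi'_x(\bar z)\}$. Its second-order counterpart would be
$$\mu(\bar x+tu)=\mu(\bar x)+t\,\varphi'_x(\bar z)u+\tfrac12t^2S(\bar z;u)+o(t^2)\qquad(t\to0),\tag{3.1}$$
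where
$$S(\bar z;u)=\inf_{w\in Y}\varphi''(\bar z)[(u,w),(u,w)].$$
Testing with the points $\bar y+tw$ always gives "$\le$" in (3.1). Equality is classical under second-order sufficient conditions [1, Chapter 4], which control the motion of the solutions. We ask when convexity can replace them.

## 4. Second-order differential stability of convex polynomial problems

**Theorem 4.1.** *Let $X,Y$ be Hausdorff locally convex spaces, let $G\equiv Y$, and let $\varphi$ be a convex polynomial on $X\times Y$. Then (3.1) holds for all $\bar x\in X$, $\bar y\in M(\bar x)$ and $u\in X$.*

*Proof.* Write
$$\psi(z)=\varphi(\bar z+z)-\varphi(\bar z)-\varphi'(\bar z)z=\sum_{m=2}^dP_m(z)\ge0 .$$
The polynomial $\lambda\mapsto\psi(\lambda z)$ maps $[0,1]$ into $[0,\psi(z)]$. All norms on polynomials of one variable of degree at most $d$ are equivalent, so
$$|P_m(z)|\le C_d\,\psi(z),\qquad \psi(\lambda z)\le dC_d\lambda^d\psi(z)\quad(\lambda\ge1).\tag{4.1}$$
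Put $a=\inf_wP_2(u,w)=\frac12S(\bar z;u)$. Since $\varphi'_y(\bar z)=0$, we must show that $t^{-2}\inf_w\psi(tu,w)\to a$. The upper limit is at most $a$. It is therefore enough to take nonzero $t_k\to0$ and points $z_k=(t_ku,w_k)$ with $\psi(z_k)\le(a+1)t_k^2$, and to prove that $\liminf\psi(z_k)/t_k^2\ge a$.

Fix $\varepsilon\in(0,1)$ and $v=(u,w)$ with $P_2(v)\le a+\varepsilon^2$. The vector $h_k=z_k-t_kv$ lies in $\{0\}\times Y$. Hence $P_2(v+\lambda h_k)\ge P_2(v)-\varepsilon^2$ for all real $\lambda$. Since $P_2^{1/2}$ is a seminorm, this and (4.1) give
$$|\check P_2(v,h_k)|\le\varepsilon P_2(h_k)^{1/2}\le C\varepsilon|t_k|,\tag{4.2}$$
where $C$ depends only on $a$ and $d$.

Put $\lambda_k=|t_k|^{-2/d}$. By (4.1), the sequence $\psi(\lambda_kz_k)$ is bounded. By convexity, the polynomials $(\xi,\zeta)\mapsto\psi(\xi v+\zeta\lambda_kz_k)$ are uniformly bounded on the triangle $\xi,\zeta\ge0$, $\xi+\zeta\le1$. Their coefficients are thus bounded. As $\lambda_k\to\infty$, we get
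$$\check P_m(v,\dots,v,z_k)\to0\qquad(2\le m\le d).\tag{4.3}$$
Finally, the gradient inequality at $t_kv$ reads
$$\psi(z_k)\ge\psi(t_kv)+2t_k\check P_2(v,h_k)+\sum_{m=3}^d m\,t_k^{m-1}\check P_m(v,\dots,v,z_k-t_kv).$$
By (4.2) and (4.3), $\liminf\psi(z_k)/t_k^2\ge a-2C\varepsilon$. Let $\varepsilon\to0$. □

## 5. Approximation of kernels by means of convex polynomials

From now on $K=[0,1]^n$, $\alpha\in[0,1)$, $\sigma=\alpha/2$ and $\delta_j=2^{-j}$. The case $\alpha=0$ will produce entire functions, and the case $\alpha>0$ polynomials. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $n$ and $\alpha$.

### 5.1. Norms of kernels

For a Hilbert-valued map $F$ on a convex subset of $K$ with nonempty interior, put
$$\|F\|_j=\max\{\sup|F|,\ \delta_j\operatorname{Lip}F,\ \delta_j^{1+\alpha}[F']_\alpha\}.$$
Here $[\cdot]_\alpha$ is the Hölder seminorm, and the last entry is omitted when $\alpha=0$. If the first two derivatives of a map $H$ are bounded by $\gamma$ on a convex set containing the range of $F$, the chain rule gives
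$$\|H\circ F\|_j\le\sup|H\circ F|+C\gamma(1+\|F\|_j)^2.\tag{5.1}$$

We need a Whitney-type partition of unity off the diagonal whose terms are products. Choose a nonnegative $\omega\in C_c^\infty((-1,1)^n)$ with $\sum_{p\in\mathbb Z^n}\omega(\cdot-p)^{20}=1$. Put $\chi_{j,p}(x)=\omega(x/\delta_j-p)^{20}$ and
$$\Theta_j(s,x)=\sum_{|p-p'|_\infty\le5}\chi_{j,p}(s)\chi_{j,p'}(x).$$
Then $\Theta_j=1$ for $|s-x|_\infty\le4\delta_j$, and $\Theta_j=0$ for $|s-x|_\infty\ge7\delta_j$. Hence $\Theta_{j-1}-\Theta_j=\Theta_{j-1}(1-\Theta_j)$. Summing over $j$, we get, for $s\ne x$ in $K$,
$$1=\sum_{j\ge1}\ \sum_{|e-e'|_\infty\le5}\ \sum_{|p-p'|_\infty\ge6}(\chi_{j-1,e}\chi_{j,p})(s)\,(\chi_{j-1,e'}\chi_{j,p'})(x).\tag{5.2}$$
To each term that does not vanish identically on $K\times K$ we attach the *box* $\iota=I\times J$ of *level* $j$, where
$$I=K\cap\delta_j(p+[-2,2]^n),\qquad J=K\cap\delta_j(p'+[-2,2]^n),$$
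together with a point $x_\iota\in J$. For such a term $6\le|p-p'|_\infty\le15$. So, in the maximum norm, $\operatorname{dist}(I,J)\ge2\delta_j$ and $\operatorname{diam}(I\cup J)<20\delta_j$. Each point of $K$ lies in $I\cup J$ for at most $C$ terms of a given level.

For a kernel $E$ and a box $\iota$ of level $j$, define
$$|E|_\iota=\inf\{\|U\|_j\|V\|_j\mid U:I\to\ell_2,\ V:J\to\ell_2,\ E(s,x)=\langle U(s),V(x)\rangle\text{ on }\iota\}.$$
This quantity dominates $\sup_\iota|E|$. It is countably subadditive, as one sees by taking direct sums of factorizations with $\|U\|_j=\|V\|_j$. Put
$$\|E\|_\circ=\sup_\iota\ \delta_j^{-2-\sigma}|E|_\iota ,$$
where $j$ is the level of $\iota$. The boxes cover all pairs $s\neq x$, so
$$|E(s,x)|\le\|E\|_\circ|s-x|^{2+\sigma}.\tag{5.3}$$

Write $q_A(s,x)=\langle A(s-x),s-x\rangle$ for a symmetric matrix $A$, and $q(s,x)=|s-x|^2$. If $\alpha=0$, set $\|E\|=\|E\|_\circ$. If $\alpha>0$, set
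$$\|E\|=\inf_A\Big\{\|A\|_{C^\sigma(K)}+\sup_\iota\ \delta_j^{-2-\sigma}\,|E-q_{A(x_\iota)}|_\iota\Big\},$$
the infimum being over fields of symmetric matrices. A field giving a finite value satisfies $E(s,x)=q_{A(x)}(s,x)+O(|s-x|^{2+\sigma})$, so it is unique. We denote it by $A_E$. Always $\|E\|\le\|E\|_\circ$, with equality if $A_E=0$.

*Definition 5.1.* A kernel $D[g,Z]$ is *elementary of level $k\ge0$ and size $\varepsilon$* if, with $Z^*=\nabla g\circ Z$,
$$\|Z\|_k\|Z^*\|_k\le\varepsilon,\qquad\langle Z(s),Z^*(x)\rangle=0\ \text{ whenever }|s-x|_\infty\ge20\delta_k .$$
The function $g$ need not be convex. When $\alpha>0$, it is required to be of class $C^2$.

**Lemma 5.1.** *Let $D_k=D[g_k,Z_k]$ be elementary of level $k$ and size $\varepsilon_k$, and let $E=\sum_{k\ge0}\delta_k^{2+\sigma}D_k$.*

(i) *If $\alpha=0$, then $\|E\|\le C\sum_k\varepsilon_k$.*

(ii) *If $\alpha>0$, then $\|E\|\le C\sup_k\varepsilon_k$. When this bound is finite, $A_E=\frac12\sum_k\delta_k^{2+\sigma}(Z_k')^T(Z_k^*)'$.*

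*Proof.* Consider one kernel $D=D[g,Z]$ of level $k$. After rescaling, assume $\|Z\|_k,\|Z^*\|_k\le1$. Fix a box $\iota$ of level $j$, and put
$$\rho=\delta_j/\delta_k,\qquad x_0=x_\iota,\qquad U=Z-Z(x_0),\qquad V=Z^*-Z^*(x_0).$$
The three-point identity reads
$$D(s,x)=D(s,x_0)+D(x_0,x)-\langle U(s),V(x)\rangle.\tag{5.4}$$
The first two terms vanish at $x_0$. Their gradients are $U'(s)^TV(s)$ and $V'(x)^TU(x)$, almost everywhere if $\alpha=0$. On the convex hull of $I\cup J$, the quantities $\sup|U|$, $\sup|V|$, $\delta_j\operatorname{Lip}U$ and $\delta_j\operatorname{Lip}V$ are at most $C\rho$. Hence $\sup_\iota|D|\le C\rho^2$, and for $\alpha=0$ also $|D|_\iota\le C\rho^2$. Summation over $k$ proves (i).

Let $\alpha>0$. The field $A=\frac12(Z')^T(Z^*)'=\frac12(Z')^T\nabla^2g(Z)Z'$ is symmetric, with $\sup|A|\le C\delta_k^{-2}$ and $[A]_\alpha\le C\delta_k^{-2-\alpha}$.

Suppose that $\rho\le16$. On the convex hull of $I\cup J$, the maps $U,V$ differ from their linear parts at $x_0$ by maps of $\|\cdot\|_j$-norm at most $C\rho^{1+\alpha}$. Substituting the linear parts in the last term of (5.4) and in the gradients of the first two terms produces $q_{A(x_0)}$. Therefore $|D-q_{A(x_0)}|_\iota\le C\rho^{2+\alpha}$.

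Suppose that $\rho>16$. Then $\langle Z(s),Z^*(x)\rangle=0$ on $\iota$. So on $\iota$ the kernel $D$ is a function of $s$ plus a function of $x$, with gradients $(Z')^TZ^*$ and $((Z^*)')^TZ$. These gradients are bounded by $\delta_k^{-1}$ and have Hölder seminorms at most $C\delta_k^{-1-\alpha}$. Thus $|D|_\iota\le C(\rho^2+\rho^{1+\alpha})\le C\rho^2$. Also $|q_{A(x_0)}|_\iota\le C\rho^2$.

In both cases,
$$\delta_k^{2+\sigma}|D-q_{A(x_0)}|_\iota\le C\delta_j^{2+\sigma}\min\{\rho^{\sigma},\rho^{-\sigma}\}.$$
The sum of the right-hand sides over $k$ is at most $C\delta_j^{2+\sigma}$. The series for $A_E$ converges uniformly, and its sum is bounded in $C^\sigma$ because $\sum_k\delta_k^\sigma\min\{1,(t/\delta_k)^\alpha\}\le Ct^\sigma$. This proves (ii). □

### 5.2. A family of convex polynomials

On $\mathcal V=\mathbb R\times\ell_2$, put
$$g_\infty(t,u)=e^t\cosh|u|-1-t .$$
We approximate this function on a set of diameter about $\Lambda$ by convex polynomials of degree much smaller than $\Lambda$. This saving in degree is what will make our series entire.

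**Lemma 5.2.** *For all sufficiently large $\Lambda$, there is a convex polynomial $g_\Lambda$ on $\mathcal V$ with the following properties.*

(i) *It has no terms of degree $0$ or $1$, its degree is at most $C\Lambda^{2/3}$, and its homogeneous parts have norms at most $\exp(C\Lambda^{2/3})$.*

(ii) *The derivatives of $g_\Lambda-g_\infty$ of orders at most three are bounded by $\Lambda^{-3}$ on the convex set*
$$\Omega_\Lambda=\{(t,u)\mid t-|u|\ge-\tfrac32\Lambda,\ \ t+|u|\le\log(2\Lambda)\}.$$

*Proof.* We use two classical facts. If a function is analytic and bounded by $b$ inside the ellipse with foci $\pm1$ and sum of semiaxes $\rho>1$, then its Chebyshev coefficients satisfy $|a_k|\le2b\rho^{-k}$ [9, Theorem 8.1]. By Markov's inequality, the $m$th derivative of the $k$th Chebyshev polynomial is bounded by $k^{2m}$ on $[-1,1]$.

Expand $e^{t/2}$ in Chebyshev polynomials on $\mathcal I=[-2\Lambda,\log(2\Lambda)+1]$, and take $\rho=1+\Lambda^{-1/2}$. The rescaled ellipse extends at most $1$ to the right of $\mathcal I$, so $b\le C\Lambda^{1/2}$. Let $p$ be the partial sum of degree $N=\lceil\Lambda^{2/3}\rceil$. Since $\rho^{-N}\le\exp(-\Lambda^{1/6}/2)$, the norm of $p-e^{t/2}$ in $C^5(\mathcal I)$ decays faster than every power of $\Lambda$.

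Define $h$ by $h''=p^2$ and $h(0)=h'(0)=1$. Then $h$ is convex on $\mathbb R$, and $\|h-\exp\|_{C^5(\mathcal I)}$ also decays faster than every power of $\Lambda$. By the three-term recurrence, the absolute values of the monomial coefficients of the $k$th rescaled Chebyshev polynomial sum to at most $5^k$. So those of $h$ sum to at most $e^{CN}$. Put
$$g_\Lambda(t,u)=\tfrac12\big[h(t+|u|)+h(t-|u|)\big]-1-t .$$
Odd powers of $|u|$ cancel, and (i) follows. The function $h(t+r)+h(t-r)$ is convex in $(t,r)$ and nondecreasing in $r\ge0$. Hence $g_\Lambda$ is convex.

For (ii), multiply $h-\exp$ by a cutoff that is supported in $\mathcal I$, equals $1$ near $[-\frac32\Lambda,\log(2\Lambda)]$, and has derivatives bounded independently of $\Lambda$. Write the product as $\int F(\xi)e^{i\xi t}d\xi$. Then
$$\int(1+|\xi|)^3|F(\xi)|\,d\xi\le C\Lambda\|h-\exp\|_{C^5(\mathcal I)},$$
and near $\Omega_\Lambda$ we have $(g_\Lambda-g_\infty)(t,u)=\int F(\xi)e^{i\xi t}\cos(\xi|u|)\,d\xi$. The function $u\mapsto\cos|u|$ is smooth and each of its derivatives is bounded. This proves (ii). □

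### 5.3. The approximation step

Given a large $\Lambda_0$, put $\Lambda_j=\Lambda_0j^{6/5}$ if $\alpha=0$ and $\Lambda_j=\Lambda_0$ if $\alpha>0$, for $j\ge1$. A kernel is called *admissible with constants $(\Lambda_0,C_1)$* if it has the form
$$\Sigma=\sum_{j\ge1}\sum_{\nu\in N_j}w_\nu D[g_{\Lambda_j},Z_\nu].$$
Here the sets $N_j$ are finite, the maps $Z_\nu:K\to\mathcal V$ are continuous, and
$$0\le w_\nu\le C_1\delta_j^2\quad(\nu\in N_j),\qquad\sum_{\nu\in N_j}|Z_\nu(x)|^2\le C_1\Lambda_j^2\quad(x\in K).$$

**Proposition 5.1.** *For all $L\ge1$ and $\eta>0$, there are constants $(\Lambda_0,C_1)$ with the following property. For every kernel $R$ such that*
$$\|R\|_\circ\le L,\qquad R(s,x)\ge L^{-1}|s-x|^{2+\sigma},\tag{5.5}$$
*there is a kernel $\Sigma$, admissible with these constants, satisfying $\|R-\Sigma\|\le\eta$.*

*Proof.* In this proof $C$ may depend on $L$, but not on $R$, $j$ or $\Lambda_0$.

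*Step 1: decomposition of $R$.* On a box of level $j$, write $R=\delta_j^{2+\sigma}\langle U(s),V(x)\rangle$ with $\|U\|_j,\|V\|_j\le\sqrt{2L}$. Subdivide the corresponding term of (5.2) by the partition $\chi_{j+m,i}(s)\chi_{j+m,i'}(x)$, where $m\ge2$ is chosen below.

Index the nonzero pieces of level $j$ by $\nu\in N_j$. Each piece has the form $\chi(s)\tilde\chi(x)$, where $\chi=\omega_\nu^{20}$ and $\tilde\chi=\tilde\omega_\nu^{20}$ with $0\le\omega_\nu,\tilde\omega_\nu\le1$. Let $I_\nu\subset I$ and $J_\nu\subset J$ be the intersections of $K$ with $\delta_{j+m}(i+[-2,2]^n)$ and $\delta_{j+m}(i'+[-2,2]^n)$.

Let $U_0$ and $V_0$ be values of $U$ on $I_\nu$ and of $V$ on $J_\nu$, and put $\kappa_\nu=\langle U_0,V_0\rangle\in[1/L,2L]$. On $I_\nu$ and $J_\nu$, respectively, define
$$a=\kappa_\nu^{-1/2}\big(2^{m/2}(U-U_0),\,2^{-m/2}U_0\big),\qquad b=\kappa_\nu^{-1/2}\big(2^{-m/2}V,\,2^{m/2}(V-V_0)\big),$$
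and regard them as maps into $\ell_2$. Then $\langle U(s),V(x)\rangle=\kappa_\nu(1+\langle a(s),b(x)\rangle)$, and $|a|,|b|\le C2^{-m/2}$. Fix $m$, depending only on $n$ and $L$, so that $|a|,|b|\le\frac12$. The $\|\cdot\|_j$-norms of $a,b,\omega_\nu,\tilde\omega_\nu$ are now at most $C$, and
$$R=\sum_{j\ge1}\delta_j^{2+\sigma}\sum_{\nu\in N_j}\kappa_\nu T_\nu,\qquad T_\nu(s,x)=\chi(s)\tilde\chi(x)\big(1+\langle a(s),b(x)\rangle\big).$$

*Step 2: one piece.* Fix $\nu\in N_j$ and write $\Lambda=\Lambda_j$. Define $\mathcal V$-valued maps
$$Q=-\Lambda\chi\cdot(1,a),\quad Q^*=\nabla g_\infty(Q)\quad\text{on }I_\nu,\qquad B^*=\Lambda\tilde\chi\cdot(1,b)\quad\text{on }J_\nu .$$
With $\theta=\Lambda\tilde\chi/(1+\Lambda\tilde\chi)$, the equation $\nabla g_\infty(B)=B^*$ is solved by
$$B=\Big(\log(1+\Lambda\tilde\chi)+\tfrac12\log(1-|\theta b|^2),\ \ \sum_{l\ge0}\frac{|\theta b|^{2l}}{2l+1}\,\theta b\Big).$$
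For $B=(t,u)$ we have $e^{t\pm|u|}=1+\Lambda\tilde\chi(1\pm|b|)$. So both $B$ and $Q$ take values in $\Omega_\Lambda$.

Regard $B$ as a function of $(r,b)$, where $r=\Lambda^{1/20}\tilde\omega_\nu$, so that $\Lambda\tilde\chi=r^{20}$. This function does not depend on $\Lambda$, and its first two derivatives are bounded on $[0,\infty)\times\{|b|\le\frac12\}$. The same holds for $Q^*=\nabla g_\infty(-r^{20}(1,a))$ as a function of $(r,a)$ with $r=\Lambda^{1/20}\omega_\nu$, because each derivative of $e^t\cosh|u|$ is $O(e^{t+|u|})$.

The four maps vanish outside the supports of $\chi$ or $\tilde\chi$, so we extend them by zero to $K$. By (5.1),
$$\|Q\|_j+\|B^*\|_j\le C\Lambda,\qquad\|B\|_j+\|Q^*\|_j\le C\Lambda^{1/10}.\tag{5.6}$$
Put $Z_\nu=B+Q$. The two supports are disjoint, $g_\infty$ and its gradient vanish at $0$, and $-\langle Q(s),B^*(x)\rangle=\Lambda^2T_\nu(s,x)$. Therefore
$$D[g_\Lambda,Z_\nu]-\Lambda^2T_\nu=D[g_\infty,B]+D[g_\infty,Q]+D[g_\Lambda-g_\infty,Z_\nu]-\langle B(s),Q^*(x)\rangle.\tag{5.7}$$
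By (5.6), the first two kernels on the right are elementary of level $j$ and size $C\Lambda^{11/10}$. So is the third, since Lemma 5.2(ii) and (5.1) give $\|\nabla(g_\Lambda-g_\infty)\circ Z_\nu\|_j\le C\Lambda^{-1}$.

*Step 3: summation.* Take $w_\nu=\delta_j^{2+\sigma}\kappa_\nu\Lambda_j^{-2}$. At each level the supports have bounded overlap, so the resulting kernel $\Sigma$ is admissible.

Multiply (5.7) by $\kappa_\nu\Lambda_j^{-2}$ and sum over $\nu\in N_j$. Taking direct sums of the maps and using bounded overlap again, we see that the first three terms give three elementary kernels of level $j$ and size $C\Lambda_j^{-9/10}$. By Lemma 5.1, their total contribution to $\|\Sigma-R\|$ is at most $C\Lambda_0^{-9/10}$. For $\alpha=0$ this uses $\sum_jj^{-27/25}<\infty$.

The last term of (5.7) vanishes outside $J_\nu\times I_\nu$. A box of level $j'$ meets at most $C$ of these sets, all with $|j-j'|\le3$. By (5.6), these terms contribute at most $C\Lambda_0^{-9/5}$, even in the norm $\|\cdot\|_\circ$. It remains to take $\Lambda_0$ large. □

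**Lemma 5.3.** *Let $\Sigma_0,\Sigma_1,\dots$ be admissible with the same constants. Then $\sum_{r\ge0}2^{-r}\Sigma_r=D[\Phi,Z]$, where $Z$ is continuous and $\Phi$ is a convex function on a Hilbert space. If $\alpha>0$, then $\Phi$ is a polynomial of degree at most $\deg g_{\Lambda_0}$. If $\alpha=0$, then $\Phi$ is entire and $|\Phi(z)|\le\exp(C\log^5(2+|z|))$ for some $C$.*

*Proof.* Here constants may depend on $(\Lambda_0,C_1)$. Attach the index $r$ to the data of $\Sigma_r$, and put $\lambda_{rj}=(r+1)j\Lambda_j$. On the Hilbert sum of copies of $\mathcal V$ indexed by $(r,j,\nu)$, define
$$Z(x)=\big(Z_{r\nu}(x)/\lambda_{rj}\big),\qquad\Phi(z)=\sum_{r,j,\nu}2^{-r}w_{r\nu}\,g_{\Lambda_j}(\lambda_{rj}z_{rj\nu}).$$
The $(r,j)$ block of $Z(x)$ has squared norm at most $C_1((r+1)j)^{-2}$. Thus $Z$ is well defined and continuous.

For $m\ge2$ we have $\sum|z_{rj\nu}|^m\le|z|^m$. By Lemma 5.2(i), the part of $\Phi$ of degree $m$ therefore satisfies
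$$\|P_m\|\le C_1\sup\big\{2^{-r}4^{-j}\exp(C\Lambda_j^{2/3})\,\lambda_{rj}^m\ \big|\ r\ge0,\ \deg g_{\Lambda_j}\ge m\big\}.$$
If $\alpha>0$, this supremum is finite, and $P_m=0$ for $m>\deg g_{\Lambda_0}$.

If $\alpha=0$, only indices with $m\le Cj^{4/5}$ occur. Since $2^{-r}(r+1)^m\le(Cm)^m$, each term in the supremum is at most
$$4^{-j}\exp\big(Cj^{4/5}\log(j+1)\big)\le C2^{-j}\le C\exp(-cm^{5/4}).$$
So $\Phi$ is entire, and summing $\|P_m\||z|^m$ gives the stated growth.

In both cases $\Phi$ is a sum of convex functions of separate variables. It is therefore convex, and its Bregman kernel is the sum of theirs. □

## 6. Convex problems with a prescribed optimal value function

### 6.1. Entire objective functions

**Theorem 6.1.** *Let $f$ be strongly convex, with Lipschitz gradient, on a neighborhood of a closed cube $K\subset\mathbb R^n$. Then there is a convex entire function $\varphi$ on $\mathbb R^n\times\ell_2$ such that*
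$$\min_{y\in\ell_2}\varphi(x,y)=f(x)\qquad(x\in K).$$
*The minimizer is unique and depends continuously on $x\in K$. Moreover, $|\varphi(z)|\le\exp(C\log^5(2+|z|))$ for some constant $C$.*

*Proof.* Take $\alpha=0$. After rescaling, $K=[0,1]^n$ and $D_f\ge2q$. The kernels $D_f$ and $q$ are elementary of level $0$, so their norms are finite by Lemma 5.1. In view of (5.3), there is $L$ such that (5.5) holds for $D_f-q$ and for every $q+E$ with $\|E\|\le\frac12$.

Apply Proposition 5.1 repeatedly, with this $L$ and $\eta=\frac14$. We obtain kernels $\Sigma_r$, admissible with common constants, and kernels $E_r$ with $\|E_r\|\le\frac12$, such that
$$D_f-q=\Sigma_0+\tfrac12E_1,\qquad q+E_r=\Sigma_r+\tfrac12E_{r+1}\quad(r\ge1).$$
By induction,
$$D_f=\sum_{r<k}2^{-r}\Sigma_r+2^{-k}(2q+E_k)\qquad(k\ge1).$$
The last term tends to zero. Lemmas 5.3 and 2.1 complete the proof. □

*Remark 6.1.* The Lipschitz condition is necessary. Indeed, if $\varphi$ is convex and entire and $y(\cdot)$ is a continuous selection of $M$ on $K$, then
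$$0\le\mu(x+u)-\mu(x)-\varphi'_x(x,y(x))u\le C|u|^2\qquad(x\in K,\ |u|\le1)$$
for some $C$, so $\nabla\mu$ is Lipschitz in the interior of $K$.

Strong convexity cannot be replaced by convexity. Suppose that $\mu(x)=\max\{x,0\}^2$ near $0$ and that the minima are attained. Then $\varphi$ vanishes on the segment joining two points of $\operatorname{gph}M$ with distinct small negative parameters. By analyticity it vanishes on the whole line, which forces $\mu\le0$, a contradiction.

*Example 6.1.* Split $\mathbb R$ into measurable sets $F_1,F_2,\dots$, each meeting every interval in positive measure. Such sets can be built from disjoint Cantor sets of positive measure. Let $\vartheta=2-1/k$ on $F_k$, and let $f$ be a second primitive of $\vartheta$. Take $\varphi$ from Theorem 6.1 with $K=[0,1]$, and write $M(x)=\{y(x)\}$. For $x\in(0,1)$ put
$$\Delta_t(x)=2t^{-2}\big[\mu(x+t)-\mu(x)-t\mu'(x)\big],\qquad S(x)=S((x,y(x));1).$$

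At almost every $x$ we have $\Delta_t(x)\to\vartheta(x)$, and hence $S(x)\ge\vartheta(x)$. The function $S$ is an infimum of continuous functions, so it is upper semicontinuous. Each set $\{S\ge2-1/k\}$ is thus closed and dense in $(0,1)$, which gives $S\ge2$ everywhere. Since $\vartheta<2$, *formula (3.1) fails at almost every parameter in $(0,1)$.*

Moreover, for each $k$, the set of $x$ such that $\Delta_t(x)>2-1/k$ for some $t\in(0,1/k)$ is open and dense. The same holds for the inequality $\Delta_t(x)<1+1/k$. By Baire's theorem, *$\mu$ has no one-sided second-order expansion from the right at any point of a residual subset of $(0,1)$.* By Theorem 4.1, no convex polynomial can replace $\varphi$ in this example.

### 6.2. Polynomial objective functions

For $\alpha>0$, Proposition 5.1 applies only to kernels that vanish faster than $|s-x|^2$ on the diagonal. The next lemma removes the quadratic part.

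**Lemma 6.1.** *Let $\alpha\in(0,1)$. There are positive constants $\kappa,c_0,L$ such that every kernel $E$ with $\|E\|\le c_0$ admits a decomposition*
$$\kappa q+E=\Gamma+R,$$
*where $R$ satisfies (5.5) and $\Gamma(s,x)=|U(s)-U(x)|^2$ for an $L$-Lipschitz Hilbert-valued map $U$ with $U(0)=0$.*

*Proof.* Choose a basis $\Pi_1,\dots,\Pi_N$ of the symmetric matrices, consisting of positive definite matrices whose sum is the identity. Choose $\psi_e\in C_c^\infty((-1,1)^n)$ with $\int\nabla\psi_e\nabla\psi_e^T=\Pi_e$. These functions are obtained from a radial bump by linear substitution and scaling.

For bounded continuous $b=(b_e):\mathbb R^n\to\mathbb R^N$ and $k\ge0$, define
$$\Gamma_k[b](s,x)=\sum_e\int b_e(y)\Big[\psi_e\Big(\frac{s-y}{\delta_k}\Big)-\psi_e\Big(\frac{x-y}{\delta_k}\Big)\Big]^2\frac{dy}{\delta_k^n},$$
$$\mathcal T_kb(x)=\sum_e\int b_e(x-\delta_ky)\,\nabla\psi_e(y)\nabla\psi_e(y)^T\,dy .$$
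We have $\Gamma_k[b]=D[g,Z]$ for the map $Z(x)=(\psi_e((x-\cdot)/\delta_k))_e$ into $L^2(\delta_k^{-n}dy)^N$ and the quadratic form $g(z)=\sum_e\langle b_ez_e,z_e\rangle$. This kernel is elementary of level $k$ and size $C\|b\|_\infty$. Its matrix field is $\delta_k^{-2}\mathcal T_kb$.

Identify $b$ with the matrix field $\sum_eb_e\Pi_e$. Then $\mathcal T_k$ fixes constants, and
$$\|\mathcal T_kb-b\|_\infty\le C\sup_{|x-x'|_\infty\le\delta_k}|b(x)-b(x')|,\qquad\operatorname{Lip}\mathcal T_kb\le C\delta_k^{-1}\|b\|_\infty .$$
Extend $A=A_E$ to $\mathbb R^n$ by composing it with the projection onto $K$. For an integer $m\ge1$, define $b^0=A$ and $b^{l+1}=b^l-\mathcal T_{lm}b^l$. Since $b^l=A-\sum_{i<l}\mathcal T_{im}b^i$, there is $C_2$, independent of $m$, such that $\|b^0\|_\infty\le C_2\|E\|$ and
$$\|b^{l+1}\|_\infty\le C_22^{-lm\sigma}\|E\|+C_2\sum_{i<l}2^{-(l-i)m}\|b^i\|_\infty .$$
Fix $m$ so large that $2C_2\sum_{p\ge1}2^{-pm(1-\alpha)}\le1$. Using $(p+1)\sigma\le p\alpha$ for $p\ge1$, we get by induction
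$$\|b^l\|_\infty\le2C_2\,2^{-(l-1)m\sigma}\|E\|.$$
Put $\beta_{lm}=\delta_{lm}^{-\sigma}b^l$, and $\beta_k=0$ if $m$ does not divide $k$. Then
$$A=\sum_{k\ge0}\delta_k^\sigma\,\mathcal T_k\beta_k,\qquad\|\beta_k\|_\infty\le C\|E\|.$$

Let $\mathbf 1=(1,\dots,1)$, and set
$$\kappa=\sum_{k\ge0}\delta_k^\sigma,\qquad\Gamma=\sum_{k\ge0}\delta_k^{2+\sigma}\Gamma_k[\mathbf 1+\beta_k].$$
Jensen's inequality gives $\delta_k^2\Gamma_k[\mathbf 1]\le\sum_eq_{\Pi_e}=q$. If $c_0$ is small, the components of $\mathbf 1+\beta_k$ lie in $[0,2]$. So $\Gamma$ has the form $|U(s)-U(x)|^2$, and $\Gamma\le2\kappa q$.

The remainder is $R=W+E'$, where
$$W=\sum_{k\ge0}\delta_k^\sigma\big(q-\delta_k^2\Gamma_k[\mathbf 1]\big),\qquad E'=E-\sum_{k\ge0}\delta_k^{2+\sigma}\Gamma_k[\beta_k].$$
By Lemma 5.1(ii), $A_W=A_{E'}=0$, $\|W\|_\circ\le C$ and $\|E'\|_\circ\le C\|E\|$. Every term of $W$ is nonnegative, and $\Gamma_k[\mathbf 1]\le C$. Keeping one term in which $\delta_k$ is comparable to a small fixed multiple of $|s-x|$, we find $W\ge c|s-x|^{2+\sigma}$. By (5.3), the kernel $R$ satisfies (5.5) once $c_0$ is small and $L$ is large. □

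**Theorem 6.2.** *For every $n\ge1$ and $\alpha\in(0,1)$, there is an integer $d(n,\alpha)$ with the following property. Let $f$ be of class $C^{2,\alpha}$ near $\bar x\in\mathbb R^n$, with $\nabla^2f(\bar x)$ positive definite. Then there is a convex polynomial $\varphi$ on $\mathbb R^n\times\ell_2$, of degree at most $d(n,\alpha)$, such that*
$$\min_{y\in\ell_2}\varphi(x,y)=f(x)$$
*for all $x$ in a neighborhood of $\bar x$. On this neighborhood the minimizer is unique and depends continuously on $x$.*

*Proof.* After an affine change of variables and subtraction of an affine function, we may assume that $\bar x=0$, $f(0)=0$, $\nabla f(0)=0$ and $\nabla^2f(0)$ is twice the identity. Let $x_c$ be the centre of $K$, and put $f_\varepsilon(x)=\varepsilon^{-2}f(\varepsilon(x-x_c))$. It suffices to represent $2\kappa f_\varepsilon$ on $K$ for one small $\varepsilon>0$.

The kernel $E_0=2\kappa(D_{f_\varepsilon}-q)$ is the Bregman kernel of $2\kappa(f_\varepsilon-|\cdot-x_c|^2)$. It is elementary of level $0$ and size $O(\varepsilon^\alpha)$. Fix $\varepsilon$ so that $\|E_0\|\le c_0$.

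Apply Lemma 6.1, and then Proposition 5.1 with $\eta=c_0/2$. Repeating these two steps, we obtain
$$\kappa q+E_r=\Gamma^{(r)}+\Sigma_r+\tfrac12E_{r+1},\qquad\|E_{r+1}\|\le c_0\qquad(r\ge0).$$
Here $\Gamma^{(r)}(s,x)=|U_r(s)-U_r(x)|^2$, and the $\Sigma_r$ are admissible with constants depending only on $n$ and $\alpha$. Hence
$$2\kappa D_{f_\varepsilon}=2\kappa q+E_0=\sum_{r\ge0}2^{-r}\Gamma^{(r)}+\sum_{r\ge0}2^{-r}\Sigma_r .$$
The first sum is $D[\,|\cdot|^2,U]$ for the Lipschitz map $U=(2^{-r/2}U_r)_r$. By Lemma 5.3, the second is $D[\Phi,Z]$ for a convex polynomial $\Phi$ whose degree is bounded in terms of $n$ and $\alpha$. Apply Lemma 2.1 to the polynomial $(u,z)\mapsto|u|^2+\Phi(z)$ and the map $(U,Z)$. □

*Example 6.2.* Let $f''(x)=3+\sum_{k\ge0}2^{-k}\cos(13^k\pi x)$. This Weierstrass function is Hölder continuous, at least $1$, and nowhere differentiable. By Theorem 6.2, $f$ coincides on an interval with the optimal value function of a convex polynomial on $\mathbb R\times\ell_2$. Formula (3.1) holds throughout the interior of that interval, but $\mu''$ is differentiable at none of its points.

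*Remark 6.2.* A degree independent of $f$ is possible only in a local statement. Indeed, (4.1) implies that $D_\mu(x+2u,x)\le C\,D_\mu(x+u,x)$ whenever $M(x)\ne\emptyset$, with $C$ depending only on the degree of $\varphi$. No single constant works for all smooth strongly convex functions on a fixed cube.

## 7. Comparisons with some known results

### 7.1. Comparisons with the results of An and Yen

The problems built in Section 6 satisfy both regularity conditions of Theorem 3.1. Their solution maps are single-valued and continuous. At interior parameters they therefore have the $\mu$-inner semicontinuity and $\mu$-inner semicompactness that were assumed in [2] and removed in [3]. Restoring these assumptions would not extend Theorem 3.1 to the second order, even for entire data.

For unconstrained polynomial problems, Theorem 4.1 gives that extension in the spaces used in [3], and Theorem 6.2 rules out a further order. We have not determined the least degree $d(n,\alpha)$. Nor have we described the optimal value functions of convex polynomials that lie outside the classes $C^{2,\alpha}$.

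### 7.2. Comparisons with the results on shadows of convex bodies

Kiselman [7] proved that a planar shadow of a smooth strictly convex body in $\mathbb R^3$ has a twice differentiable boundary, which need not be of class $C^2$. For real-analytic bodies he obtained Hölder continuous second derivatives. Sedykh [8] gave a smooth convex hypersurface with a shadow whose boundary is not twice differentiable.

These are the closest earlier results known to us, and they concern finitely many variables. In that case a polynomial problem has a semialgebraic optimal value function, so Example 6.2 cannot occur. Theorem 4.1 shows that twice differentiability survives in all dimensions for polynomials. Theorem 6.1 shows that, for analytic data on Hilbert space, a strongly convex optimal value function need have no regularity beyond a Lipschitz gradient.

Kupka's counterexample to Sard's theorem [10] is an early instance of the flexibility of smooth functions on Hilbert space. It concerns the set of critical values of a nonconvex function.

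### 7.3. Sources of the method

Several ingredients are classical. Estimates of a convex polynomial from below by its Hessian at one point, related to (4.1), appear in Ahmadi et al. [11]. The degree saving in Lemma 5.2 is the Chebyshev acceleration of the exponential; see Sachdeva and Vishnoi [12]. The expression $h(t+|u|)+h(t-|u|)$ is the usual spectral function of the second-order cone. The correction of errors by a geometric series follows the proof of the open mapping theorem. Lemma 6.1 is a Hilbert-valued relative of the constructions of maps with a prescribed Hölder metric; compare Källén [13].

## References

[1] Bonnans JF, Shapiro A. Perturbation analysis of optimization problems. New York (NY): Springer; 2000.

[2] Mordukhovich BS, Nam NM, Yen ND. Subgradients of marginal functions in parametric mathematical programming. Math. Program. Ser. B. 2009;116:369–396.

[3] An DTV, Yen ND. Differential stability of convex optimization problems under inclusion constraints. Appl. Anal. 2015;94:108–128.

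[4] An DTV, Yao J-C. Further results on differential stability of convex optimization problems. J. Optim. Theory Appl. 2016;170:28–42.

[5] Mordukhovich BS, Nam NM, Rector RB, Tran T. Variational geometric approach to generalized differential and conjugate calculi in convex analysis. Set-Valued Var. Anal. 2017;25:731–755.

[6] An DTV, Gutiérrez C. Differential stability properties in convex scalar and vector optimization. Set-Valued Var. Anal. 2021;29:893–914.

[7] Kiselman CO. How smooth is the shadow of a smooth convex body? J. London Math. Soc. 1986;33:101–109.

[8] Sedykh VD. An infinitely smooth compact convex hypersurface with a shadow whose boundary is not twice-differentiable. Funct. Anal. Appl. 1989;23:246–248.

[9] Trefethen LN. Approximation theory and approximation practice. Philadelphia (PA): SIAM; 2013.

[10] Kupka I. Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds. Proc. Amer. Math. Soc. 1965;16:954–957.

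[11] Ahmadi AA, Chaudhry A, Zhang J. Higher-order Newton methods with polynomial work per iteration. Adv. Math. 2024;452:109808.

[12] Sachdeva S, Vishnoi NK. Faster algorithms via approximation theory. Found. Trends Theor. Comput. Sci. 2014;9:125–210.

[13] Källén A. Isometric embedding of a smooth compact manifold with a metric of low regularity. Ark. Mat. 1978;16:29–50.
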